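# On the Perceptron Learning Algorithm on Almost All Dichotomies of a Fixed Pattern Set

Claude

*Autonomous unpublished manuscript*

We study the perceptron when the patterns are fixed and only the desired classification is random. For every pattern set, the conditioning of a random dichotomy has the same distribution function, within a factor 2, as the least eigenvalue of the Gram matrix of a random half of the patterns. For deterministic incoherent patterns, we determine the limiting margin of almost all dichotomies, with no pattern misclassified, as an explicit function of the spectrum. We apply the method to the $N$ products of at most $d$ out of $n$ random bits, for every $d\le(1/2-\eta)n$. Gardner's formula holds up to the capacity $2N$, the perceptron makes $O(N)$ corrections, and $O(N)$ bits suffice to store separating weights. In particular, a conjecture of Siu, Dembo, and Kailath is true.

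## 1. Introduction

The margin of a classification controls both the learning time of a perceptron and the precision of its weights. Siu, Dembo, and Kailath [1] bounded it by the least singular value of a matrix with independent entries. This gave a linear number of corrections when the dimension exceeds the number of patterns by a constant factor. They conjectured that the same holds when the dimension is raised by forming products of coordinates, although these products are only pairwise independent.

Such a pattern can have exponentially more coordinates than random bits. This suggests giving up the randomness of the patterns altogether and using only that of the labels.

Some care is needed. Choose $b$ vectors in $R^{3b/4}$, and place $m/b$ copies of them in mutually orthogonal subspaces. Each copy is linearly dependent, so a random labeling of it is inseparable with probability at least $2^{-b}$. If $b\le\frac12\log_2m$, almost every dichotomy of the whole set is inseparable, at a load of only $4/3$. The failure may involve very few patterns, so averages over the patterns need not detect it.

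We address three questions:

- Which property of an arbitrary pattern set makes almost all its dichotomies well conditioned?
- Can the margin be computed without a probabilistic model of the patterns?
- Do products of coordinates perform as well as independent coordinates, all the way to capacity?

The answers are Theorems 2, 3, and 4. Throughout, "with high probability" means with probability $1-o(1)$ as $m\to\infty$. Limits of random quantities are in probability, and $c,C$ denote positive constants.

## 2. The Perceptron

Let $x_1,\dots,x_m\in R^N$ be unit vectors with Gram matrix $G$. A *dichotomy* is a vector $\sigma\in\{\pm1\}^m$, and a *random* dichotomy is a uniformly distributed one. Put $y_i=\sigma_ix_i$ and $A=(\sigma_i\sigma_jG_{ij})$. The perceptron starts from $w=0$ and makes the *correction* $w\leftarrow w+y_i$ whenever it meets a pattern with $w\cdot y_i\le0$. By the minimax theorem, the *margin* is

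$$\gamma=\max_{|w|\le1}\min_i w\cdot y_i=\min\Big\{\Big|\sum\lambda_iy_i\Big|:\lambda\ge0,\ \sum\lambda_i=1\Big\}.\tag1$$

**Theorem 1** (Novikoff [2]). *In any order of presentation, at most $\gamma^{-2}$ corrections are made.*

We measure the conditioning of a dichotomy by

$$\delta=\min\{\lambda^TA\lambda:\lambda\ge0,\ |\lambda|=1\}.$$

By (1), $m\gamma^2\ge\delta$. A lower bound on $\delta$ also allows an approximate solution to be repaired, by the following form of Hoffman's bound [3].

**Lemma 1.** *If $\delta>0$, then for every $r\in R^m$ there is a $w$ with $w\cdot y_i\ge r_i$ for all $i$ and $|w|\le|r_+|/\sqrt\delta$.*

*Proof.* The system is feasible because $\gamma>0$. Its shortest solution has the form $w=\sum\lambda_iy_i$ with $\lambda\ge0$. Complementary slackness gives $|w|^2=\lambda\cdot r\le|\lambda||r_+|\le|w||r_+|/\sqrt\delta$. ∎

## 3. A Random Dichotomy and a Random Half

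Let $S$ be a uniformly random subset of $\{1,\dots,m\}$, and let $G_S$ be the corresponding principal submatrix. We set $\lambda_{\min}(G_\emptyset)=\infty$.

**Theorem 2.** *For every pattern set and every real $t$, a random dichotomy satisfies*

$$\Pr\{\lambda_{\min}(G_S)<t\}\le\Pr\{\delta<t\}\le2\Pr\{\lambda_{\min}(G_S)<t\}.$$

*Proof.* For a word $\omega\in\{+,-,0,*\}^m$, let $U_\omega$ consist of the vectors $v$ with $v^TGv<t|v|^2$ whose $i$th coordinate is nonnegative, nonpositive, zero, or unrestricted, according to $\omega_i$. This set is semialgebraic, so its number $b(\omega)$ of connected components is finite. Put $e(\omega)=\min(b(\omega),1)$.

Fix all letters but one, and display only that letter. Then $U_*=U_+\cup U_-$ and $U_0=U_+\cap U_-$, with $U_\pm$ closed in $U_*$. We claim that

$$e(*)+e(0)\le e(+)+e(-),\qquad b(+)+b(-)\le b(*)+b(0).$$

The first inequality is immediate. For the second, form a bipartite graph on the components of $U_+$ and of $U_-$. Each component of $U_0$ gives an edge between the two components containing it. The components of this graph partition $U_*$ into finitely many relatively closed sets, so there are at most $b(*)$ of them. The number of vertices of a graph is at most its number of edges plus its number of components, which proves the claim.

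Applying these inequalities in each coordinate gives

$$\sum_{\{0,*\}^m}e\le\sum_{\{+,-\}^m}e\le\sum_{\{+,-\}^m}b\le\sum_{\{0,*\}^m}b\le2\sum_{\{0,*\}^m}e.$$

The last step holds because the set on which a quadratic form is negative deformation retracts onto the unit sphere of its negative spectral subspace. It therefore has at most two components. The first two sums are $2^m$ times the two probabilities in the theorem. ∎

*Remark 1.* Letting $t\downarrow0$ recovers Cover's threshold $m=2N$ for patterns in general position [4]. Theorem 2 applies at every level $t$ and needs no general position. Counting components one hyperplane at a time is an idea of Warren [5].

**Corollary 1.** *Suppose that $\lambda_{\min}(G_S)\ge c$ with high probability. Then a random dichotomy has $\delta\ge c$ with high probability. For every dichotomy with $\delta\ge c$:*

(a) *The perceptron makes $O(m)$ corrections.*

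(b) *The rule $w\leftarrow w+(1-w\cdot y_i)_+y_i$, with $i$ chosen uniformly at each step, finds a separator with high probability in $O(mN\log m)$ arithmetic operations, all tests included.*

(c) *If $\sqrt N x_i\in\{\pm1\}^N$ and $m=O(N)$, there are separating integer weights that occupy $O(N)$ bits in total.*

*Proof.* The first assertion and (a) follow from Theorems 1 and 2.

For (b) we follow Leventhal and Lewis [6]. Let $r_i=(1-w\cdot y_i)_+$. A step reduces the squared distance to $\{w:w\cdot y_j\ge1\text{ for all }j\}$ by at least $r_i^2$. By Lemma 1, this squared distance starts at no more than $m/\delta$ and contracts in expectation by the factor $1-\delta/m$. After $O(m\log m)$ steps it is below 1 with high probability, and then $w$ separates.

For (c), Spencer's theorem [7] and the rounding theorem of [8] imply the following. Any real vector can be rounded coordinatewise to an integer vector while changing each of $O(N)$ given linear forms with coefficients $\pm1$ by $O(\sqrt N)$. Apply this to an optimal $w$ of length $C\sqrt N$, with $C$ large. The result separates and has $\sum w_j^2=O(N)$, so $\sum\log(2+|w_j|)=O(N)$. ∎

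The order in (a) cannot be improved for typical dichotomies, since $T$ corrections can produce at most $2^T\binom{m+T}{T}$ weight vectors.

## 4. The Margin and the Spectrum

We now consider deterministic pattern sets satisfying the following.

*Incoherence Condition.* The norms $\|G\|$ are bounded, and there is a compactly supported probability measure $\rho$ such that, for each fixed $j\ge1$,

$$\max_i\Big|(G^j)_{ii}-\int t^jd\rho\Big|\to0,\qquad\max_{i\ne l}|(G^j)_{il}|=o(1/\log m).$$

Let $Z$ be standard normal. For $k>0$, write $p=\Pr\{Z\le k\}$ and $R=E(k-Z)_+$. Consider the equations

$$\int\frac t{t+s}\,d\rho=p,\qquad\int\Big(\frac t{t+s}-p\Big)^2d\rho=\frac{p^2(1-p)^2}{p(1-p)+kR}\tag2$$

in the unknowns $k,s>0$.

**Theorem 3.** *Assume the Incoherence Condition, with $\rho$ not a point mass, and take a random dichotomy. If $\rho\{0\}<1/2$, then $\delta\ge c$ with high probability, (2) has a solution, and for any solution*

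$$m\gamma^2\to\Gamma:=\frac{psk}{(1-p)R}.$$

*If $\rho\{0\}>1/2$, then $m\gamma^2\to0$.*

For example, suppose that $\sum x_ix_i^T=(m/N)I$ and $m/N\to\alpha\in(1,2)$. Then $G^j=(m/N)^{j-1}G$, so the only remaining requirement is $\max_{i\ne j}|x_i\cdot x_j|=o(1/\log m)$. For every such sequence of pattern sets,

$$(\alpha-1)\big(p(1-p)+kR\big)=(1-p)^2,\qquad\Gamma=\frac{(1-\alpha p)k}{(1-p)R}.$$

A logarithmic requirement is unavoidable. In the example of Section 1, take $b\asymp\log m$ and use the normalized columns of $3b/4$ random rows of a Hadamard matrix. This gives a tight frame with correlations at most $(\log m)^{-1/2+o(1)}$, for which $\gamma=0$ with high probability.

*Remark 2.* Gardner's formula [9] for independent coordinates was proved in [10, 11]. Montanari, Ruan, Saeed, and Sohn [12] proved universality of the margin for independent subgaussian coordinates and for random features of Gaussian inputs. Rotationally invariant random patterns were treated by the replica method in [13].

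For deterministic matrices conjugated by random signs, the closest results are those of Dudeja, Lu, and Sen [14, 15] and Wang, Zhong, and Fan [16]. They require off-diagonal entries of size at most $m^{-1/2+o(1)}$. They also concern empirical averages, which leave room for $o(m)$ misclassified patterns, whereas the perceptron stops only when there are none. Theorem 2 closes this gap. Our computation of averages borrows the divergence-free iteration of [14, 17] and the calculus of trees and cacti described in [18].

Theorem 3 follows from two propositions. The first does not require the patterns to have unit length.

**Proposition 1.** *Suppose that $\|G\|\le L$, that $\rho$ is a probability measure on $[0,L]$, and that for each fixed $j$*

$$\sum_{i,l}\Big(G^j-I\int t^jd\rho\Big)_{il}^4=o(m).\tag3$$

*If $(k,s)$ solves (2), then a random dichotomy has $m\gamma^2\le\Gamma+o(1)$. If also $\delta\ge c$ with high probability, then $m\gamma^2\to\Gamma$.*

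Since $\sum B_{il}^4\le m\|B\|^4$, polynomial approximation extends (3) from powers to all continuous functions of $G$.

We need three lemmas on sums indexed by graphs. Graphs are finite and connected, and may have loops and parallel edges. A graph is *even* if all its degrees are even, in which case all its edge cuts have even size. An even graph is a *cactus* if any two vertices are separated by a cut of two edges. Equivalently, every edge lies on exactly one cycle.

Give each point of a finite set $\Omega$ the weight $\pi=m/|\Omega|$. The *size* of a kernel on $\Omega\times\Omega$ is the maximum of its supremum norm, its operator norm on the weighted space $L^2$, and the $L^2$ norms of its rows and columns. When $\pi=1$, this is just the operator norm. For a graph $H=(V,\mathcal E)$ with a kernel $B_e$ on each arbitrarily oriented edge, put

$$W(H)=\frac{\pi^{|V|}}m\sum_{i:V\to\Omega}\ \prod_{e=uv}B_e(i_u,i_v).$$

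**Lemma 2.** *Let $H$ be a fixed even graph whose kernels have bounded size. Then $W(H)=O(1)$. Moreover, $W(H)\to0$ if some edge $e$ lies in no two-edge cut and the weighted sum of $B_e^4$ over the labels of its ends is $o(m)$.*

For $\pi=1$, the first assertion is a case of a theorem of Mingo and Speicher [19].

*Proof.* Normalize the sizes to be at most 1. Choose an inclusion-minimal nonempty $U\subseteq V$ with at most two outgoing edges. Every nonempty proper subset of $U$ has at least four outgoing edges. A partition of $U$ into $r\ge2$ parts therefore has at least $2r-1$ edges between parts.

By the Tutte–Nash-Williams theorem [20], a graph has two edge-disjoint spanning trees if every partition into $r$ parts has at least $2r-2$ crossing edges. Thus $H[U]$ has such trees $T_1,T_2$, and they can avoid any one prescribed edge. In particular, *no edge inside $U$ lies in a two-edge cut*.

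For $a,b\in U$ and $f,g\in L^2$, take weighted sums over the labels of $U$. Then

$$\sum\Big|f(i_a)g(i_b)\prod_{H[U]}B_e\Big|\le\Big(\sum f(i_a)^2\prod_{T_1}B_e^2\Big)^{1/2}\Big(\sum g(i_b)^2\prod_{T_2}B_e^2\Big)^{1/2}\le\|f\|\|g\|,\tag4$$

where each tree is summed from its leaves. If $U=V$, take $f=g=1$ to obtain $|W(H)|\le1$. Otherwise, (4) lets us replace $U$ and its two outgoing edges by a single edge whose kernel has size at most 1. Induction proves the first assertion.

For the second, write $B_e=B'+B''$, where $B'$ keeps the entries of modulus at most $\varepsilon$. A two-edge cut of a reduced graph lifts to one of $H$, so $e$ is never an outgoing edge in the reduction. When $e$ lies inside $U$, choose the trees to avoid it. Then (4) gains a factor $\varepsilon$, so $B'$ contributes at most $\varepsilon$.

The weighted sum of $(B'')^2$ is $o(m)$. By Cauchy–Schwarz, $B''$ contributes at most $o(1)W(\tilde H)^{1/2}$, where $\tilde H$ consists of two copies of $H-e$ glued at the ends of $e$. This graph is connected and even, so the contribution is $o(1)$. Now let $\varepsilon\to0$. ∎

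Return to $\Omega=\{1,\dots,m\}$ and assume (3). Fix a continuous $q$ with $\int q\,d\rho=0$ and $v=\int q^2d\rho>0$. Let $W^\circ(H)$ be the sum $W(H)$ restricted to injective labelings, with $q(G)$ on every edge.

**Lemma 3.** *For even $H$, $W^\circ(H)$ is bounded. It tends to 0 unless $H$ is a loopless cactus. It tends to $v^j$ if $H$ is obtained by doubling every edge of a tree with $j$ edges.*

*Proof.* Call two edges equivalent if they are equal or form a cut. This is transitive, since the symmetric difference of two cuts is a cut. For kernels $q_e(G)$ with arbitrary continuous $q_e$, we claim that

$$W(H)\to\prod_{\text{classes }K}\int\prod_{e\in K}q_e\,d\rho.\tag5$$

If an edge $e$ lies in no two-edge cut, Lemma 2 replaces its kernel by $I\int q_e\,d\rho$. This contracts $e$ and leaves the other classes unchanged. If there is no such edge and $H$ is not a point, the minimal set $U$ above is a single vertex of degree two. Summing over its label merges two equivalent edges and multiplies their functions. Induction gives (5).

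By inclusion–exclusion, $W^\circ(H)$ is a fixed linear combination of the values $W(H')$, where $H'$ is obtained from $H$ by identifying vertices. This proves boundedness. It also handles loops, since a loop is a class by itself and $\int q\,d\rho=0$.

If $H$ is not a cactus, take vertices $a\ne b$ that no two-edge cut separates. Keep the factor $1-\mathbf 1\{i_a=i_b\}$ unexpanded in the inclusion–exclusion. Then $W^\circ(H)$ is a combination of differences $W(H')-W(H'/ab)$. The two graphs in each difference have the same two-edge cuts, so the difference tends to 0 by (5).

For a doubled tree, (5) gives $W(H)\to v^j$. Every proper identification of its vertices creates a loop or two vertices joined by four edge-disjoint paths. Hence $W(H)-W^\circ(H)\to0$. ∎

For a rooted graph $H$, define the random vector

$$z_H(l)=\sum_{\substack{i\text{ injective}\\ i_{\rm root}=l}}\ \prod_{e=uv}q(A)_{i_ui_v}.$$

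Products and functions of vectors are taken entrywise, and $\langle z\rangle=m^{-1}\sum_lz(l)$. Let $\mathcal T$ be the set of isomorphism classes of rooted trees in which no non-root vertex has exactly one child. Call such a tree *planted* if its root has exactly one child. If $T\in\mathcal T$ is not planted, attaching a new root above the old one gives a planted tree $T^+$.

Take independent centered Gaussians $\zeta_\tau$, indexed by the planted trees, with variances $|\mathrm{Aut}\,\tau|\,v^{|\mathcal E(\tau)|}$. Every $T\in\mathcal T$ is a union of planted *branches* sharing its root. Let $\zeta_T$ be the Wick product of their Gaussians [21].

**Lemma 4.** *The joint empirical distribution of finitely many $z_T$, $T\in\mathcal T$, converges with all moments to the law of the $\zeta_T$. If $T$ is not planted, then $\langle(q(A)z_T-z_{T^+})^2\rangle\to0$.*

*Proof.* Note that $q(A)_{ij}=\sigma_i\sigma_jq(G)_{ij}$. If $H$ is even, the signs cancel and $\langle z_H\rangle=W^\circ(H)$. Otherwise only overlapping pairs of labelings contribute to $E\langle z_H\rangle^2$, which is $O(1/m)$ by Lemma 3.

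A product $z_{T_1}\cdots z_{T_r}$ is the sum of $z_H$ over all *gluings*: the roots are identified, and other vertices may be identified provided each tree remains injective. Only loopless cacti contribute to the limiting average. In such a cactus, every component left by deleting the root has exactly two edges to the root. The branches are therefore paired, and paired branches come from different trees.

Consider a pair $\tau,\tau'$ and their cycle through the root. Deleting the edges of a cycle of a cactus leaves one piece at each vertex of that cycle. So this cycle consists of a path in $\tau$ and a path in $\tau'$, both starting at the root. The piece at an interior vertex of either path contains edges of only one tree. It has no cycle and must be trivial. That vertex would then have exactly one child, which is excluded.

The cycle is therefore a double edge. Repeating the argument at its other end shows that $\tau$ and $\tau'$ are glued by an isomorphism. Conversely, every such pairing and choice of isomorphisms gives a doubled tree. By Lemma 3, $\langle z_{T_1}\cdots z_{T_r}\rangle$ tends to the sum of $\prod E\zeta_\tau\zeta_{\tau'}$ over all pairings of branches with no pair inside one tree. This is the diagram formula for $E\zeta_{T_1}\cdots\zeta_{T_r}$ [21].

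It follows that the planted vectors have a Gaussian limit, and that each $z_T$ agrees asymptotically in mean square with the appropriate Wick polynomial in them. This proves the first assertion.

Finally, $q(A)z_T-z_{T^+}=\sum_{a\in V(T)}z_{H_a}$, where $H_a$ is $T^+$ with its root identified with $a$. If $a$ is the old root, then $H_a$ has a loop. Otherwise $H_a$ has a cycle through $a$ and the old root, and a nontrivial tree hangs at the old root because $T$ is not planted. In a cactus gluing of two copies of $H_a$, the second copy would lie in the piece at $a$. The hanging tree of the first copy would then lie on no cycle, which is impossible. In both cases $\langle z_{H_a}^2\rangle\to0$. ∎

*Proof of Proposition 1.* Put $\theta=ps/(1-p)$ and

$$q(t)=\frac{t/(t+s)-p}{p(1-p)}=\frac{t-\theta}{pt+(1-p)\theta},\qquad f(z)=(k-z)_++pz.$$

Gaussian integration by parts gives

$$EZf(Z)=0,\qquad Ef(Z)^2=p(1-p)+kR,\qquad Ef'(Z)^2=p(1-p).$$

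Thus (2) says that $\int q\,d\rho=0$ and $vEf(Z)^2=1$. Since $k>0$, we also have $vEf'(Z)^2<1$.

Let $\mathcal H$ be the closed span of the Gaussians $\zeta_\tau$. The $\zeta_T$ with $T$ not planted form an orthogonal basis of $\mathcal H^\perp$ in the $L^2$ space that these Gaussians generate. Moreover, $E\zeta_{T^+}^2=vE\zeta_T^2$. Hence $\zeta_T\mapsto\zeta_{T^+}$ extends to a linear map $\mathcal M:\mathcal H^\perp\to\mathcal H$ that multiplies squared norms by $v$.

The map $\zeta\mapsto\mathcal Mf(\zeta)$ preserves the unit sphere of $\mathcal H$. Let $f_j$ be the normalized Hermite coefficients of $f$. If $\zeta,\zeta'$ lie on this sphere and have correlation $r$, then

$$E(f(\zeta)-f(\zeta'))^2=2\sum_jf_j^2(1-r^j)\le2(1-r)\sum_jjf_j^2=E(\zeta-\zeta')^2\,Ef'(Z)^2.$$

So the map is a strict contraction and has a fixed point $\zeta$.

Approximate $f(\zeta)$ within $\varepsilon$ by a finite sum $\sum c_T\zeta_T$ over non-planted trees, and set $h=\sum c_Tz_{T^+}$. By Lemma 4 and the Lipschitz property of $f$, with high probability $|h-q(A)f(h)|=O(\varepsilon\sqrt m)$ and $\langle(k-h)_+\rangle=R+O(\varepsilon)$. Let $\varepsilon\to0$ sufficiently slowly, and write $a=(k-h)_+$. Multiplying $h-q(A)f(h)$ by $pA+(1-p)\theta I$ gives

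$$Aa=\theta(h+a)+r=\theta\max(h,k)+r,\qquad|r|=o(\sqrt m),\qquad\langle a\rangle\to R.$$

Since $a_i\max(h_i,k)=ka_i$, the vector $w=\sum a_iy_i$ has $|w|^2=(\theta kR+o(1))m$. The dual expression in (1) now gives

$$m\gamma^2\le\frac{m|w|^2}{(\sum a_i)^2}\to\frac{\theta k}R=\Gamma.$$

Also, $w\cdot y_i\ge\theta k+r_i$ for all $i$. If $\delta\ge c$, Lemma 1 supplies a vector $w'$ of length $o(\sqrt m)$ such that $(w+w')\cdot y_i\ge\theta k$ for every $i$. Hence $m\gamma^2\ge m\theta^2k^2/|w+w'|^2\to\Gamma$. ∎

The second proposition checks the hypothesis on a random half. Its case (ii), which permits a few strongly correlated patterns, is used in Section 5.

**Proposition 2.** *Let $x_i$, $i\in\Omega$, be unit vectors with Gram matrix $G$. Let $S$ contain each $i$ independently with probability $\pi$, where $\pi|\Omega|\le m$ and $\pi\|G\|\le\beta$ for a constant $\beta<1$. Let $G'$ be $G$ with all entries of modulus at most $\mu$ set to zero. Assume one of the following:*

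(i) *$\pi=1/2$, $\mu=o(1/\log m)$, and $G'=I$.*

(ii) *$\mu=m^{-\varepsilon}$, each row of $G'$ has at most $\mu/\pi$ nonzero entries, and the spectrum of $G'_S$ lies in $[c_0,1/c_0]$ outside an event $\mathcal B$ of probability at most $m^{-3}$. Here $\varepsilon,c_0>0$ are constants.*

*Then with high probability the spectrum of $G_S$ lies in $[c,1/c]$.*

Earlier bounds for random subdictionaries, such as [22], lose a logarithm in the condition on $\pi\|G\|$. The splitting used below imitates the creation and annihilation operators of free probability.

*Proof.* Choose an integer $D$ with $D/\log m\to\infty$ and $D\mu\to0$. In case (ii), take $D=\lceil\log^3m\rceil$. Let $\xi_i=\mathbf 1\{i\in S\}$, let $E_i$ average over $\xi_i$, and put $\Delta_i=1-E_i$. Norms of random vectors are $L^2$ norms. The $\Delta_i$ are commuting orthogonal projections, and

$$\sum_i\|\Delta_iF\|^2\le3D\|F\|^2$$

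whenever $F$ is a polynomial of degree at most $3D$ in $\xi$.

*Step 1: polynomial coefficients.* Let $\lambda$ be such a polynomial vector, supported on $S$, with $\|\lambda\|=1$. Write $\lambda_i=\xi_i\ell_i$ with $\ell_i$ independent of $\xi_i$, and split

$$w=\sum\lambda_ix_i=w_0+w_1,\qquad w_0=\pi\sum\ell_ix_i,\qquad w_1=\sum(\Delta_i\lambda_i)x_i.$$

Since $\pi\sum E\ell_i^2=1$, we have $\|w_0\|^2\le\beta$. Also,

$$\|w_1\|^2=1-\pi+\sum_{i\ne j}G_{ij}E[\Delta_i\lambda_i\,\Delta_j\lambda_j].\tag6$$

Each expectation equals $E[\Delta_j\lambda_i\,\Delta_i\lambda_j]$, so their absolute values sum to at most $3D$. The entries with $|G_{ij}|\le\mu$ therefore contribute $o(1)$. It also follows that

$$\|w\|^2\le L/8,\tag7$$

where we set $L=40$ in case (i) and $L=80D$ in case (ii).

In case (i), $\|w_1\|^2=\frac12+o(1)$. Applying Cauchy–Schwarz to $\|w_1\|^2=\sum E[\Delta_i\lambda_i\,(x_i\cdot\Delta_iw_1)]$ gives $\sum\|x_i\cdot\Delta_iw_1\|^2\ge(1-o(1))\|w_1\|^2$. Consequently,

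$$\pi\sum\|x_i\cdot E_iw_1\|^2\le(\beta-\tfrac12+o(1))\|w_1\|^2.$$

Since $E[w_0\cdot w_1]=\pi\sum E[\ell_i\,(x_i\cdot E_iw_1)]$, testing $w$ against $w_1$ yields

$$\|w\|\ge\sqrt{1/2}-\sqrt{\beta-1/2}-o(1)\ge c.$$

In case (ii), write $i\sim j$ if $i\ne j$ and $G'_{ij}\ne0$. For positive semidefinite $M_j$ and $F$ of degree at most $3D$, the decomposition $F=E_jF+\Delta_jF$ and Jensen's inequality give

$$E\sum_j\xi_jF^TM_jF\le\Big(2\pi\Big\|\sum_jM_j\Big\|+6D\max_j\|M_j\|\Big)\|F\|^2.\tag8$$

By Cauchy–Schwarz and (8),

$$\pi\sum_{i\sim j}E|\lambda_i\ell_j|\le\sqrt\mu\,\Big(\pi\sum_jE\Big[\ell_j^2\sum_{i\sim j}\xi_i\Big]\Big)^{1/2}=O(\sqrt{D\mu}).$$

Also $\pi^2\sum_{i\sim j}E|\ell_i\ell_j|\le\mu$ and $\pi\le\mu$. Substituting $\Delta_i\lambda_i=\lambda_i-\pi\ell_i$ in the terms $i\sim j$ of (6) therefore gives

$$\|w_1\|^2=E\lambda^TG'\lambda+o(1).$$

Let $\lambda^\circ$ be the restriction of $\lambda$ to the indices with no neighbor in $S$. Whether $i$ has such a neighbor does not depend on $\xi_i$. In the identity $\|w_0\|^2=\pi\sum E[\ell_i\,(x_i\cdot w_0)]$, the indices without one thus contribute at most $\sqrt\beta\|\lambda^\circ\|\|w_0\|$. The others contribute $O(\sqrt{D\mu})\|w_0\|$, by Cauchy–Schwarz and (8) with $M_j=\pi\sum_{i\sim j}x_ix_i^T$. Hence

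$$\|w_0\|\le\sqrt\beta\,\|\lambda^\circ\|+o(1).$$

Outside $\mathcal B$, we have $\max(|\lambda^\circ|^2,c_0|\lambda|^2)\le\lambda^TG'\lambda\le|\lambda|^2/c_0$. On $\mathcal B$, we use $|\lambda^TG'\lambda|\le|S||\lambda|^2$. Since $\beta<1$, the triangle inequality gives, after removing the normalization,

$$c_1\|\lambda\|^2-Ce\le\|w\|^2\le\|\lambda\|^2/c_1+Ce,\qquad e=E[|S||\lambda|^2\mathbf 1_{\mathcal B}].\tag9$$

Here $c_1>0$ is a constant. In case (i), (9) holds with $e=0$.

*Step 2: eigenvalues.* Define $\nu$ by $\int g\,d\nu=E\operatorname{tr}g(G_S)$. Its mass is at most $m$. If $g$ is a polynomial of degree at most $2D$, Step 1 applies to each column of $g(G_S)$, extended by zeros. Summing over columns turns $\|\lambda\|^2$ into $\int g^2d\nu$ and $\|w\|^2$ into $\int tg^2d\nu$.

Use (7) with $g=t^{2D}$. Ratios of successive moments of $\nu$ are nondecreasing, so

$$\int(4t/L)^{4D}d\nu\le m2^{-4D}=m^{-\omega(1)}.\tag{10}$$

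There is a polynomial $g$ of degree $O(\sqrt L\log m)\le D$ with $0\le g\le1$ on $[0,L]$, $g\ge1/2$ on $[0,c_1/2]$, and $g\le m^{-2}$ on $[c_1,L]$. To construct it, put $t=L\sin^2(\phi/2)$, so that the gap has width at least $c/\sqrt L$ in $\phi$. Then convolve a step function with the normalized kernel $(\sin(a\phi/2)/\sin(\phi/2))^{2b}$, where $a=\lceil C\sqrt L\rceil$ and $b=\lceil C\log m\rceil$.

For $t>L$, the extremal property of Chebyshev polynomials gives $|g(t)|\le(4t/L)^D$. By (10), the errors $e$ in (9) sum to at most

$$E[|S|^2\mathbf 1_{\mathcal B}]+(E|S|^3)^{1/2}\Big(\int_{t>L}g^4d\nu\Big)^{1/2}=o(1).$$

Thus $\int(c_1-t)g^2d\nu\le o(1)$. The part of this integral over $t\ge c_1$ is $o(1)$, by the choice of $g$ and (10). Therefore $\nu[0,c_1/2]\to0$, which proves the lower bound.

The upper bound is trivial in case (i). In case (ii), repeat the argument with the upper inequality in (9), taking $g\ge1/2$ on $[2/c_1,L]$ and $g\le m^{-2}$ on $[0,1/c_1]$. ∎

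*Proof of Theorem 3.* The Incoherence Condition implies (3). Suppose that $\rho\{0\}<1/2$ and $\|G\|\le L$. For a large fixed $j$, the matrix $B=I-(I-G/L)^j$ has diagonal entries at least $1/2+c$ and off-diagonal entries $o(1/\log m)$. It satisfies $0\preceq B\preceq I$ and $B\preceq(j/L)G$. Rescaled to unit diagonal, it meets Proposition 2(i). Hence $\lambda_{\min}(G_S)\ge c$ with high probability, and Theorem 2 gives $\delta\ge c$ with high probability.

To solve (2), let its first equation define $p$ and $k$ as functions of $s$. At the value of $s$ where $p=1/2$, the left side of the second equation is less than $1/4$, while the right side equals $1/4$. Now let $s\downarrow0$, so that $p\to p_0=1-\rho\{0\}>1/2$.

- If $p_0<1$, the left side tends to $p_0(1-p_0)$, and the right side has a smaller limit.
- If $p_0=1$, divide both sides by $(1-p)^2$. The right side tends to 0. The left side becomes the variance of $1/(t+s)$ divided by its squared mean, which stays away from 0 because $\rho$ is not a point mass.

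A solution exists by continuity, and Proposition 1 gives the limit.

Finally, suppose that $\rho\{0\}>1/2$. By (1), replacing $G$ with $G+\varepsilon I$ can only increase the margin. For the shifted measure, (2) has a solution by the preceding argument. The inequality $p>1/2$ forces $s=O(\varepsilon)$, and $1-p\ge s/(2(s+\varepsilon))$. Since $k\le R$, we obtain $\Gamma\le s/(1-p)=O(\varepsilon)$. Apply the upper bound of Proposition 1 and let $\varepsilon\to0$. ∎

## 5. Products of Coordinates

Let $\mathcal F$ be a family of $N$ subsets of $\{1,\dots,n\}$. Extend $u\in\{\pm1\}^n$ to the pattern

$$x_u=N^{-1/2}\Big(\prod_{j\in I}u_j\Big)_{I\in\mathcal F}.$$

We allow two kinds of family:

- **(A)** Any family of sets of size at most $d$, with $N\ge2^{10d}$.
- **(B)** All sets of size at most $d$, where $1\le d\le(1/2-\eta)n$ and $\eta>0$ is fixed.

For $0<\alpha<2$, Gardner's margin is the number $\kappa>0$ with $\alpha E(\kappa-Z)_+^2=1$.

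**Theorem 4.** *Assume (A) or (B). Draw $m$ distinct points uniformly from $\{\pm1\}^n$, where $N\to\infty$ and $m/N\to\alpha>0$.*

(a) *If $\alpha<1$, then with high probability every dichotomy has $\delta\ge c$.*

(b) *If $\alpha<2$, then a random dichotomy has $\delta\ge c$ with high probability, and $\sqrt N\gamma\to\kappa$. The perceptron makes at most $(1+o(1))N/\kappa^2$ corrections.*

(c) *If $\alpha>2$, then with high probability a random dichotomy is inseparable.*

*In (a) and (b), all the conclusions of Corollary 1 hold.*

Under (A), independent draws are distinct with high probability, as the proof shows. Part (a) with fixed $d$ therefore gives the conjecture of [1]: $O(N)$ corrections, each costing $O(N)$ operations.

*Proof.* For (c), $G_S$ is singular whenever $|S|>N$. Let $t\downarrow0$ in Theorem 2.

For the rest, put $K(u,u')=x_u\cdot x_{u'}$. Orthogonality of the products gives $\sum_ux_ux_u^T=(2^n/N)I$. For uniform $u'$, the law of $K(u,u')$ does not depend on $u$.

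*Step 1: conditioning.* We verify Proposition 2(ii) on the cube, with $\pi=\beta N2^{-n}$, any fixed $\beta<1$, and $N$ in place of $m$.

Under (A), use Bonami's inequality $\|P\|_r\le(r-1)^{d/2}\|P\|_2$ for polynomials of degree at most $d$ and $r\ge2$ [23]. It gives $EK^4\le N^{-3/2}$ and $EK^{24}\le N^{-6}$. With $\mu=N^{-1/48}$, we obtain $\Pr\{|K|>\mu\}\le N^{-11/2}$. This gives the row condition, and also $G'_S=I$ with probability at least $1-N^{-7/2}$.

Under (B), the range $d\le n/1024$ falls under (A), because $N\ge(n/d)^d$. For larger $d$, put $b=1-2d/n$, which stays away from 0 and 1. For independent uniform $I_1,I_2,I_3\in\mathcal F$,

$$N\,EK^4=\Pr\{I_1\triangle I_2\triangle I_3\in\mathcal F\}.$$

The uniform law on $\mathcal F$ is at most $n+1$ times the product law of density $d/n$. Under three such product laws, the symmetric difference has density $(1-b^3)/2$. Hoeffding's inequality gives

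$$N\,EK^4\le(n+1)^3e^{-n(b-b^3)^2/2}\le N^{-8\varepsilon}$$

for a constant $\varepsilon>0$. Take $\mu=N^{-\varepsilon}$. Each row of $G'$ then has at most $N^{-4\varepsilon}/\pi$ nonzero entries.

By counting spanning trees, the graph of $G'_S$ has a component with at least $r$ points with probability at most $r^rN^{1-4\varepsilon(r-1)}$. This is below $N^{-3}$ for a large constant $r$. Each smaller block of $G'_S$ is within $r\mu$, in norm, of a Gram matrix of fewer than $r$ distinct points. Such a Gram matrix has norm at most $r$.

For its least eigenvalue, choose a set $U$ of at most $r$ coordinates that distinguishes the points. Let $N_j$ count the sets of size at most $j$. Retain only the sets $I$ with $|I\setminus U|\le d-|U|$, and sum first over $I\cap U$. Orthogonality gives

$$\Big|\sum\lambda_ux_u\Big|^2\ge\frac{N_{d-r}}{N_d}|\lambda|^2\ge c|\lambda|^2,$$

where the last step uses $N_{j-1}\ge jN_j/(n+1)$ and $d>n/1024$. This completes the verification.

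If $\alpha<\beta<1$, the sample can be coupled to lie inside $S$ with high probability. Proposition 2 then proves (a). If $\alpha<2$, the same argument applies to a random half of the sample, so Theorem 2 gives $\delta\ge c$ with high probability. Splitting the sample into three equal parts also gives $\|G\|\le C$ with high probability.

*Step 2: condition (3).* Apply Lemma 2 on the cube, with weight $\pi=m2^{-n}$ and kernel $K$. This kernel has bounded size. Step 1 gives $\pi\le mEK^4\to0$, so the weighted sum of $K^4$ is $o(m)$.

Deleting a loop leaves $W(H)$ unchanged, and suppressing a vertex of degree two extracts a factor $m/N$. These operations reduce a cactus to a point. They reduce any other even graph to a loopless graph of minimum degree at least four, which has an edge inside the minimal set $U$ of Lemma 2. Thus $W(H)\to\alpha^{|V|-1}$ for a cactus, and $W(H)\to0$ otherwise.

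By inclusion–exclusion, imposing injectivity changes $W(H)$ by $O(\pi)$. Any fixed number $j$ of distinct points belongs to the sample with the same probability $(1+o(1))\pi^j$. Hence the expected injective sums over the sample, divided by $m$, have these same limits.

Expand powers of $G$ into walks. A closed walk of length $j$ traces a cactus exactly when its coincidences form a noncrossing partition $P$. The mean diagonal entry of $G^j$ therefore tends to $\sum_P\alpha^{|P|-1}$. This is the $j$th moment of the Marchenko–Pastur law $\rho$ with mean 1 and ratio $\alpha$.

Two closed walks from one root that share another vertex do not form a cactus. Neither do four walks between two distinct vertices. Consequently,

$$E\sum_i\Big((G^j)_{ii}-\int t^jd\rho\Big)^2=o(m),\qquad E\sum_{i\ne l}(G^j)_{il}^4=o(m).$$

Together with $\|G\|\le C$, this gives (3) in probability. Passing to almost surely convergent subsequences lets us apply Proposition 1 conditionally on the patterns.

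*Step 3: the value of the margin.* Since $\rho\{0\}=(1-1/\alpha)_+<1/2$, system (2) has a solution. For $p(s)=\int t/(t+s)\,d\rho$, the Marchenko–Pastur equation reads $s=(1-p)(1-\alpha p)/p$. Differentiating gives

$$\int\Big(\frac t{t+s}-p\Big)^2d\rho=p(1-p)+sp'(s)=\frac{p^2(1-p)^2}{1/\alpha-p^2}.$$

So (2) gives $1/\alpha=p+kR=E(k-Z)_+^2$, that is, $k=\kappa$. Finally, $\Gamma=(1-\alpha p)k/R=\alpha\kappa^2$, and hence $N\gamma^2\to\kappa^2$. ∎

*Remark 3.* Linear independence of these patterns was studied by Abbe, Shpilka, and Wigderson [24]. Luh [25] recently reached the exact dimension for fixed degree. Anthony [26] proved that almost every Boolean function has threshold degree $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$. These results concern the existence of a separator, rather than its margin. For fixed $d$, part (a) is close to known eigenvalue bounds under tail conditions on projections, such as [27]. The main content of Theorem 4 is part (b), including degrees proportional to $n$, where a pattern contains only $O(\log N)$ random bits.

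## 6. Conclusion

Random labels supply enough randomness for an exact theory of the perceptron. For arbitrary patterns, the conditioning of a typical dichotomy reduces to an eigenvalue problem on half the data. For incoherent patterns, the limiting margin depends only on the spectrum. Products of coordinates, up to degree $(1/2-\eta)n$, have the same capacity and margin as independent coordinates.

Two questions remain open. Theorem 3 holds for correlations $o(1/\log m)$ and fails for correlations $(\log m)^{-1/2+o(1)}$, and we conjecture that $o(1/\sqrt{\log m})$ suffices. Also, Theorem 4 does not cover degrees $n/2-o(n)$. There, groups of neighboring patterns no longer have bounded size, and a different estimate for the random half is needed.
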